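# A Log-Squared Lower Bound and the Age-Regret Frontier for Semi-Asynchronous Online Distributed Optimization under Local Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a server that tracks the minimizer of the average of $N$ time-varying local losses while collecting at most $K$ gradients per time slot. Existing work schedules such a system by minimizing the age of information (AoI), whose optimal value is of order $N/K$. We determine how small any scheduling and aggregation rule can make the time-averaged dynamic regret, at every AoI optimality ratio. The local losses are equally weighted, smooth, strongly convex, and fixed in advance, and each changes by at most $\Delta$ per slot. A gradient takes at most $D\le N/K$ slots to compute, and $K$ divides $N$. For unrestricted device heterogeneity and $\epsilon\in[0,1]$, the minimax regret at AoI optimality ratio $1+\epsilon$ is of order $\Delta[D+\frac NK\frac{\ln^2(2+\epsilon N)}{1+\epsilon N}]$. Without an AoI constraint it is of order $\Delta[D+\ln^2(N)/K]$, against $\Delta N/K$ for deterministic policies. We also obtain the rate at every level of heterogeneity. The constants depend only on the condition number, which must exceed one, and the lower bounds require dimension at least $100N^2$. The log-squared lower bound follows from Hilbert's inequality, and a multilevel sampling policy attains it.**

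***Index Terms*—Online distributed optimization, semi-asynchronous aggregation, age of information, dynamic regret, lower bounds.**

## I. Introduction

In federated learning (FL) with streaming data, the local losses change while the server is still collecting updates. Only a few devices can upload in each time slot, and each needs time to compute. Most of the server's information is therefore out of date.

Wang, Liang, Dong, Boudreau, and Afana [1] formulated this setting as *semi-asynchronous online distributed optimization*. They bounded the time-averaged dynamic regret in terms of the age of information (AoI) of the devices. They then designed the AIMWeL scheduling policy, which has a bounded AoI optimality ratio under long-term weight limits. With $N$ equally weighted devices, $K$ uploads per slot, and loss variation $\Delta$ per slot, the residual term in their regret bound is at least $2\Delta(N/K)^2$.

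No schedule has average AoI below $N/(2K)$, so one might expect a regret floor of order $\Delta N/K$. This leads to the question: *What is the smallest regret that any scheduling and aggregation rule can guarantee, and how does it depend on the AoI optimality ratio?* There are three difficulties. 1) The server chooses devices and query points adaptively, and one exact gradient can carry information about a device's whole history. 2) A device is informative mainly through comparison with its own earlier uploads, and these comparisons interact across time scales. 3) A device must be scheduled before it can receive a new query, so sampling competes with AoI minimization.

We answer the question for equally weighted, smooth, strongly convex losses with bounded local drift and computation time at most $D\le N/K$. Our contributions are as follows.

- We prove a lower bound for all randomized policies in dimension at least $100N^2$. For sufficiently heterogeneous devices, every policy has regret $\Omega(\Delta[D+\ln^2(N)/K])$. The proof uses Hilbert's inequality to bound the total value of one upload over all later slots.
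- We construct a policy that attains this bound. For $K=D=1$, its regret is of order $\Delta\ln^2N$, whereas the best deterministic policy has regret of order $\Delta N$.
- We extend both bounds to every AoI optimality ratio and every heterogeneity level. They match up to factors that depend only on the condition number.

Section II reviews related work, and Section III gives the model. Section IV proves the lower bound. Section V presents the matching policy and the consequences for AIMWeL, and Section VI concludes.

## II. Related Work

### A. Semi-Asynchronous Learning and Age of Information

Buffered aggregation [2] and age-based device selection [3] were designed for fixed losses. AoI scheduling with optimality ratios was developed in [4], [5], and the optimality of serving the oldest source in symmetric networks is proved in [4]. Age-optimal sampling is known to differ from error-optimal sampling for a single Wiener process [6]. The closest work is [1], from which we take the protocol, the AoI, and the objective. It gives no lower bound on the regret.

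### B. Optimization under Drift

Measuring drift by the uniform change in function value follows [7]. Tracking bounds for stochastic gradient methods appear in [8], and for time-varying finite sums in [9]. Dorn *et al.* [10] give upper and lower bounds for FL with device-specific drift, where the data are noisy and every device is contacted. In our model the gradients are exact and the number of uploads is the bottleneck. We are not aware of an earlier minimax rate for this case.

### C. Multilevel Estimation

Estimating change by revisiting a sample is classical in repeated surveys [11]. Our policy combines this idea with multilevel Monte Carlo [12] and recursive gradient estimation [13]. Its tree of differences is closest to the dynamic trace estimator of Woodruff, Zhang, and Zhang [14]; see [15] for a recent general framework for dynamic estimation. The tree in [14] has a log-squared overhead, and the lower bounds there match only up to logarithmic factors. In our problem we show that both logarithms are necessary.

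### D. Lower Bound Techniques

Random rotations are a standard way to extend oracle lower bounds to arbitrary randomized algorithms [16]. The Hilbert matrix is the classical witness for the logarithmic norm of triangular truncation [17], and a related log-squared error arises in private continual counting [18]. Our argument applies this kernel to adaptively chosen subspaces, one for each device.

## III. System Model

### A. Online Distributed Optimization Objective

There are $N\ge2$ devices. In slot $t$, device $n$ has loss $f_t^n:\mathbb R^d\to\mathbb R$. The global loss is $f_t\triangleq\frac1N\sum_nf_t^n$, with minimizer $\mathbf x_t^\star$. The following hold for all $n$, $t$, and $\mathbf x$.

**Assumption 1.** The loss $f_t^n$ is $\mu$-strongly convex and $L$-smooth, where $\kappa\triangleq L/\mu>1$.

**Assumption 2.** $|f_{t+1}^n(\mathbf x)-f_t^n(\mathbf x)|\le\Delta$, where $\Delta>0$.

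**Assumption 3.** $\|\nabla f_t^n(\mathbf x_t^\star)\|^2\le G$, where $G\in[0,\infty]$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between lines.

### B. Semi-Asynchronous Protocol

We assume that $P\triangleq N/K$ is an integer and that $1\le D\le P$. At the beginning of slot $t$, the server commits to a decision $\mathbf x_t$. It also sends a query point to each device served in slot $t-1$. In slot $1$, all devices receive the query $\mathbf 0$.

A device $n$ that receives $\mathbf q$ in slot $t$ computes $\nabla f_t^n(\mathbf q)$. It is ready by the end of slot $t+D-1$, and it then waits. At the end of each slot, the server serves at most $K$ ready devices, which upload their gradients.

An *instance* fixes all losses and computation times in advance. A *policy* $\pi$ chooses the schedule, the queries, and the decisions. It may use the model parameters, its past observations, and private randomness.

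### C. Age of Information and Regret

Let $l_t^n$ be the last slot up to $t$ in which device $n$ received a query. Its AoI is $\tau_t^n\triangleq t-l_t^n+1$. With suprema taken over instances, define

$$\mathrm{AoI}(\pi)\triangleq\sup\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_n\mathbb E\{\tau_t^n\},$$

$$\mathrm{Reg}(\pi)\triangleq\sup\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\{f_t(\mathbf x_t)-f_t(\mathbf x_t^\star)\}.$$

Round robin has AoI $(P+1)/2$, which is optimal by (3) below. Let $\Pi_\epsilon$ be the set of policies with $\mathrm{AoI}(\pi)\le(1+\epsilon)(P+1)/2$.

**Remark 1.** (*Relation to [1]*) For equal weights, the method of [1] is a policy in our sense, since a local gradient step determines the gradient. We also allow queries that differ from the current decision. Our $G$ is the constant $\nabla f_{\rm UB}$ of [1], and the AoI bound in [1, Theorem 1] implies bounded computation times. Assumption 2 imposes the variation bound of [1] on each local loss rather than only on their average.

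We drop the condition in [1] that $\langle\nabla f_t^n,\nabla f_t\rangle$ dominates a positive multiple of $\|\nabla f_t\|^2$, because it forces $\nabla f_t^n(\mathbf x_t^\star)=\mathbf 0$. To see this, apply it at the point where $\nabla f_t=-s\nabla f_t^n(\mathbf x_t^\star)$ and let $s\downarrow0$.

## IV. Lower Bound on the Dynamic Regret

### A. Main Result

For $\epsilon\in[0,1]$, define

$$S\triangleq\frac{P}{1+\epsilon N},\qquad H\triangleq\min\Big\{P,\frac G{L\Delta}\Big\}.$$

Roughly, $S$ is the spacing between fresh uploads that the AoI constraint permits, and $H$ is the time over which devices can drift apart unnoticed.

**Theorem 1.** Under the model of Section III, let $d\ge100N^2$ and $\epsilon\in[0,1]$. Every $\pi\in\Pi_\epsilon$ satisfies

$$\mathrm{Reg}(\pi)\ge c\Delta\big[D+S\ln^2(2+\epsilon KH)\big].\tag{1}$$

Every deterministic $\pi\in\Pi_\epsilon$ satisfies

$$\mathrm{Reg}(\pi)\ge c\Delta\,[D+S+H].\tag{2}$$

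With $\epsilon=1$, both statements hold without any constraint on the AoI.

The proof uses only instances in which every computation takes exactly $D$ slots.

### B. Bound on the Number of Fresh Uploads

Call an upload by device $n$ in slot $t$ *fresh* if $\tau_t^n\le P/2$.

**Lemma 1.** For $\pi\in\Pi_\epsilon$ and any instance, the expected number of fresh uploads in the first $T$ slots is at most $8\epsilon KT+o(T)$.

*Proof:* For each device, split the first $T$ slots into maximal runs on which $l_t^n$ is constant. There are at most $KT+N$ runs in total. Their lengths $I$ satisfy $\sum I=NT$ and $\sum I(I+1)/2=\sum_{t,n}\tau_t^n$. Hence

$$0\le\sum(I-P)^2\le2\sum_{t,n}\tau_t^n-(P+1)NT+P^2N.\tag{3}$$

The right side has expectation at most $\epsilon(P+1)NT+o(T)$. Each fresh upload ends a run with $(I-P)^2\ge P^2/4$, and $4(P+1)N/P^2\le8K$. ∎

### C. Hard Instances

Let $\lambda=(L+\mu)/2$ and $\beta=(L-\mu)/2$, and define $a>0$ by $a^2(\frac1\lambda+\frac1{2\beta})=\Delta$. Let $\psi$ be the odd function with

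$$\psi'(u)=\big[a-\beta\,[\,|u|-a/\lambda\,]_+\big]_+ .$$

Then $|\psi|\le\Delta$, the derivative $\psi'$ is $\beta$-Lipschitz, and $\psi'=a$ on $[-a/\lambda,a/\lambda]$.

Fix an integer $1\le M\le\lceil P/2\rceil$ and orthonormal vectors $\mathbf e_s,\mathbf e_s^n$ for $s\le M$ and $n\le N$. Split time into *epochs* of $2M$ slots, and number the slots within an epoch $t=1,\dots,2M$. Given an orthogonal matrix $\mathbf U$ for the epoch, set

$$f_t^n(\mathbf x)=\frac\lambda2\|\mathbf x\|^2-\sum_{s\le\min\{t,2M-t\}}\psi(\langle\mathbf U\mathbf z_s^n,\mathbf x\rangle).\tag{4}$$

We use three families of vectors $\mathbf z_s^n$:

- *Common:* $\mathbf z_s^n=\mathbf e_s$.
- *Private:* $\mathbf z_s^n=(\mathbf e_s+\mathbf e_s^n)/\sqrt2$.
- *Hidden:* $\mathbf z_s^n=\mathbf e_s$ for some devices, and $\mathbf z_s^n=\mathbf 0$ for the others.

The nonzero vectors of each device are orthonormal, so the sum in (4) has a $\beta$-Lipschitz gradient. This gives Assumption 1. Consecutive losses differ by one term $\psi$, also across epochs, which gives Assumption 2.

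Let $\bar{\mathbf z}_s=\frac1N\sum_n\mathbf z_s^n$ and $\boldsymbol\theta_t=\sum_s\bar{\mathbf z}_s$, with $s$ ranging as in (4). Since $\langle\mathbf z_s^n,\boldsymbol\theta_t\rangle\in[0,1]$, we have

$$\mathbf x_t^\star=\frac a\lambda\mathbf U\boldsymbol\theta_t,\qquad\nabla f_t^n(\mathbf x_t^\star)=a\mathbf U\sum_s(\bar{\mathbf z}_s-\mathbf z_s^n).$$

The last sum vanishes for the common family. Otherwise its terms are orthogonal with norm at most one. As $a^2\le L\Delta$, Assumption 3 then holds whenever $M\le H$.

For the common and private families, draw $\mathbf U$ uniformly from the orthogonal group, independently for each epoch. Call an upload *relevant* if its computation started in the current epoch and it is made before slot $M$ of that epoch. Relevant uploads are fresh, since $M-1\le P/2$.

Suppose the $i$-th relevant upload is made by device $n_i$ in slot $t_i$ and answers the query $\mathbf q_i$. It has the form

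$$\lambda\mathbf q_i-\mathbf U\mathbf v_i,\qquad\mathbf v_i\in\operatorname{span}\{\mathbf z_s^{n_i}:s\le t_i-D+1\}.\tag{5}$$

For $t\le M$, define $\mathcal V_t\triangleq\operatorname{span}\{\mathbf v_i:t_i<t\}$ and $\delta_t\triangleq\operatorname{dist}(\boldsymbol\theta_t,\mathcal V_t)$. Since $\mathbf e_t\perp\mathcal V_t$ and $\|\boldsymbol\theta_t\|^2\le M$,

$$1/2\le\delta_t^2\le M.\tag{6}$$

The next lemma shows that no policy does much better than projecting onto $\mathcal V_t$.

**Lemma 2.** If $d\ge100N^2$, then for the common and private families, every policy, and every $t\le M$,

$$\mathbb E\big\{\min\{\|\tfrac\lambda a\mathbf x_t-\mathbf U\boldsymbol\theta_t\|^2,M\}\big\}\ge\tfrac18\mathbb E\{\delta_t^2\}.$$

*Proof:* See Appendix A.

### D. Bound on the Distance via Hilbert's Inequality

The following bounds hold for *every* choice of vectors in (5), so adaptivity does not help the server.

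**Lemma 3.** Suppose an epoch has at most $k$ relevant uploads, where $k\ge0$ is real. For the common family,

$$\frac1M\sum_{t\le M}\delta_t^2\ge\frac12\max\Big\{\min\{M,D\},\frac M{k+1}\Big\}.\tag{7}$$

For the private family,

$$\frac1M\sum_{t\le M}\delta_t^2\ge\frac{M}{384(k+1)}\ln^2\Big(1+\frac{\min\{M,k+1\}}2\Big).\tag{8}$$

*Proof:* For the common family, $\delta_t^2$ is at least the number of $s\le t$ with $\mathbf e_s\perp\mathcal V_t$. By (5), this number is at least $\min\{t,D\}\ge\frac tM\min\{M,D\}$. It is also at least $t-t'$, where $t'$ is the last relevant upload slot before $t$, or zero if there is none. The upload slots cut $\{1,\dots,M\}$ into at most $k+1$ intervals, so $\sum_t(t-t')\ge M^2/(2(k+1))$. This proves (7).

For the private family, we construct a short vector orthogonal to $\mathcal V_t$. Write $\mathbf v_i=\sum_su_{i,s}\mathbf z_s^{n_i}$, where $\mathbf u_i\in\mathbb R^M$ is supported on $s\le t_i$. Let $\mathbf P_t^n$ be the orthogonal projection onto $\operatorname{span}\{\mathbf u_i:n_i=n,\ t_i<t\}$.

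Put $\nu=\max\{1,M/(k+1)\}$. Define $\mathbf h_t\in\mathbb R^M$ by $h_{t,s}=1/(t-s+\nu)$ for $s\le t$ and $h_{t,s}=0$ otherwise, and let

$$\mathbf w_t=\sum_sh_{t,s}\mathbf e_s-\sum_{n,s}(\mathbf P_t^n\mathbf h_t)_s\,\mathbf e_s^n.$$

For $t_i<t$, we have $\sqrt2\langle\mathbf w_t,\mathbf v_i\rangle=\langle\mathbf h_t-\mathbf P_t^{n_i}\mathbf h_t,\mathbf u_i\rangle=0$. Thus $\mathbf w_t\perp\mathcal V_t$.

The vector $\sum_{s\le t}\mathbf e_s$ is at distance $\sqrt{t/N}\le1$ from $\sqrt2\boldsymbol\theta_t$. By (6), its distance from $\mathcal V_t$ is at most $\sqrt2\delta_t+1\le\sqrt8\delta_t$. Taking its inner product with $\mathbf w_t$ gives

$$\sqrt8\,\delta_t\|\mathbf w_t\|\ge\sum_{s\le t}h_{t,s}\ge\ln(1+t/\nu).\tag{9}$$

It remains to bound $\|\mathbf w_t\|$ on average. Hilbert's inequality [19, Ch. IX] implies that every square-summable sequence $(\alpha_r)$ satisfies

$$\sum_{j\ge1}\Big(\sum_{r\ge0}\frac{|\alpha_r|}{j+r}\Big)^2\le10\sum_{r\ge0}\alpha_r^2.$$

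For each device, apply Gram-Schmidt orthonormalization to its vectors $\mathbf u_i$ in upload order. Each resulting $\tilde{\mathbf u}_i$ has norm zero or one and is still supported on $s\le t_i$. Applying the inequality with $j=t-t_i$ and $r=t_i-s$, we obtain

$$\sum_{t\le M}\sum_n\|\mathbf P_t^n\mathbf h_t\|^2=\sum_i\sum_{t_i<t\le M}\langle\tilde{\mathbf u}_i,\mathbf h_t\rangle^2\le10k.$$

Also $\|\mathbf h_t\|^2\le\nu^{-2}+\nu^{-1}\le2(k+1)/M$. Therefore $\sum_{t\le M}\|\mathbf w_t\|^2\le12(k+1)$. By the Cauchy-Schwarz inequality,

$$\sum_{M/2\le t\le M}\|\mathbf w_t\|^{-2}\ge\frac{M^2}{48(k+1)}.$$

In this range, $t/\nu\ge\min\{M,k+1\}/2$. Combining this with (9) proves (8). ∎

### E. Proof of Theorem 1

*1) Randomized Policies:* Set $k=32\epsilon KM$. There are at most $K$ uploads per slot, so by the reverse Fatou lemma, Lemma 1 also holds on average over the rotations. The long-run expected number of relevant uploads per epoch is thus at most $16\epsilon KM$. By Markov's inequality, the long-run expected fraction of epochs with more than $k$ relevant uploads is at most $1/2$. This fraction is zero when $\epsilon=0$. When $\epsilon=1$, it is zero for every policy, whatever its AoI.

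Strong convexity gives

$$f_t(\mathbf x_t)-f_t(\mathbf x_t^\star)\ge\frac{\mu a^2}{2\lambda^2}\big\|\tfrac\lambda a\mathbf x_t-\mathbf U\boldsymbol\theta_t\big\|^2,$$

and the coefficient equals $c\Delta$. The truncated error in Lemma 2 is bounded, so the reverse Fatou lemma passes from the average over rotations to the supremum over instances. Hence $\mathrm{Reg}(\pi)$ is at least $c\Delta$ times the right side of (7). If $M\le H$, the same holds for (8).

The common family with $M=\lceil P/2\rceil$ now gives

$$\mathrm{Reg}(\pi)\ge c\Delta(D+S).\tag{10}$$

Let $u=\min\{\epsilon K,1\}H$. We have $2+\epsilon KH\le(2+u)\max\{\epsilon K,1\}$ and $\epsilon KS\le1$. Since $\ln^2x\le x$ for $x\ge1$,

$$S\ln^2(2+\epsilon KH)\le2S\ln^2(2+u)+2.\tag{11}$$

If $u\le1$, then (10) and (11) give (1).

If $u>1$, use the private family with $M=\lceil H/2\rceil\le H$. Then $\epsilon KM\ge1/2$, so $M/(k+1)\ge S/34$. Also $\min\{M,k+1\}\ge u/2$. Thus (8) gives $\mathrm{Reg}(\pi)\ge c\Delta S\ln^2(2+u)$. Together with (10) and (11), this proves (1).

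*2) Deterministic Policies:* By (10), it suffices to prove $\mathrm{Reg}(\pi)\ge c\Delta H$ when $H\ge4$. Let $M=\lfloor H/4\rfloor$, and run $\pi$ on the constant losses $\frac\lambda2\|\mathbf x\|^2$. In each epoch after the first, at most $2MK\le N/2$ devices start a computation.

Use the hidden family, with $\mathbf z_s^n=\mathbf e_s$ exactly for the devices that start no computation in the epoch. Consider the instance with $\mathbf U=\mathbf I$ in all epochs and the instance with $\mathbf U=-\mathbf I$ in all epochs. By induction on time, both produce the same uploads as the constant losses, and hence the same decisions.

Their minimizers are opposite, and after the first epoch $\|\boldsymbol\theta_t\|^2\ge t/4$ for $t\le M$. The two optimality gaps in slot $t$ therefore sum to at least $c\Delta t$. Averaging over time gives $\mathrm{Reg}(\pi)\ge c\Delta M$, which proves (2). ∎

## V. A Matching Policy and Application to AIMWeL

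**Theorem 2.** Under the model of Section III, for every $d$ and $\epsilon\in[0,1]$, there is a policy $\pi\in\Pi_\epsilon$ with

$$\mathrm{Reg}(\pi)\le C\Delta\big[D+S\ln^2(2+\epsilon KH)\big].$$

There is also a deterministic $\pi\in\Pi_\epsilon$ with $\mathrm{Reg}(\pi)\le C\Delta[D+S+H]$.

In the construction we take $\mu=\Delta=1$. This amounts to replacing each loss $f$ by $f(\sqrt{\Delta/\mu}\,\mathbf x)/\Delta$, which preserves $\kappa$ and $H$.

### A. Frames and Probes

Number the upload opportunities from slot $D$ onward consecutively, $K$ per slot, and call them *cells*. For $\epsilon>0$ and an integer $B\ge1$ chosen below, a *frame* consists of

$$Q\triangleq2\lceil KD+3B/\epsilon\rceil$$

consecutive cells. Its duration is $F\triangleq Q/K$. We assume for now that $P\ge C_0F$, where $C_0\ge4$ is a large constant depending only on $\kappa$.

In each frame, cells $1,\dots,B$ are *launch* cells and cells $Q/2+1,\dots,Q/2+B$ are *collect* cells. The remaining *regular* cells serve the devices in a fixed cyclic order that continues across frames.

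A *probe* serves a device in a launch cell, sends it a query, and collects the answer $Q/2$ cells later. The device then receives a dummy query. Unused launch and collect cells stay idle.

A device is *blocked* in a frame if it has a regular cell in that frame or an adjacent one. At most $3Q<N$ devices are blocked.

**Lemma 4.** If the probes of each frame use distinct unblocked devices, then every served device is ready and the policy belongs to $\Pi_\epsilon$.

*Proof:* Two services of one device are always at least $KD$ cells apart, hence at least $D$ slots apart. This proves readiness.

Consecutive regular cells of a device are between $N$ and $Q\lceil N/(Q-2B)\rceil\le2N$ cells apart. The corresponding gaps $I$, in slots, lie in $[P,2P]$. Therefore

$$I(I+1)/2\le I(P+1)/2+P(I-P).$$

Each device is served regularly at rate $(1-2B/Q)/P$, so $\sum(I-P)/\sum I\to2B/Q\le\epsilon/3$. Probes can only lower the AoI. It is thus at most $(P+1)/2+\epsilon P/3$. ∎

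**Lemma 5.** There is a deterministic *coarse tracker* that uses only the regular cells and the probe in cell $1$ of each frame. In every sufficiently late slot $s$, it holds a point $\bar{\mathbf y}$ and vectors $\mathbf r^1,\dots,\mathbf r^N$ such that, for all $n$ and $t$,

$$\|\bar{\mathbf y}-\mathbf x_t^\star\|+\|\nabla f_t^n(\bar{\mathbf y})-\mathbf r^n\|\le C\sqrt{H+F+|t-s|}.\tag{12}$$

These quantities do not depend on the other probes. In addition, plain round robin without frames admits a deterministic decision rule with regret at most $CP$.

*Proof:* See Appendix B.

### B. Multilevel Panel Policy

The policy refines the coarse point over successively shorter time windows. For a large integer $b_0$ depending only on $\kappa$, set

$$\Lambda=\lceil\log_2(2+\epsilon KH)\rceil,\quad R=\lceil\kappa\rceil,\quad b=b_0\Lambda,\quad B=1+4b(R\Lambda+1).$$

Let $h\ge0$ be the least integer with $2^hF\ge H$. Since $F\ge1/(\epsilon K)$, we have $h\le\Lambda$. Put $J=Rh$ and $w_j=2^{\lfloor j/R\rfloor}$.

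*1) Windows:* Level $j\in\{0,\dots,J\}$ partitions the frames, starting from the first, into *windows* of $w_j$ frames. For $j<J$, the *parent* $I'$ of a level-$j$ window $I$ is the last level-$(j+1)$ window that ends before $I$ begins. Each window has at most two children. The finitely many windows with no ancestor at level $J$ are skipped.

*2) Panels:* Each level-$j$ window $I$ has a query point $\mathbf y_I$ and a *panel* of $m_j=bw_{j+1}$ devices. All panel members are drawn in advance, independently and uniformly. Each member is probed once in $I$ at $\mathbf y_I$. If $j<J$, it is also probed once in $I'$ at $\mathbf y_{I'}$. In each of these windows, the panel is divided equally among the frames by member index.

*3) Cell Assignment:* A frame contains at most $4b(J+1)\le B-1$ panel probes. They are assigned to launch cells $2,\dots,B$ by a uniformly random injection, drawn independently for each frame. A probe is *dropped* if its device is blocked or is used by the coarse tracker's probe in that frame. It is also dropped if the same device is drawn for another probe of that frame by a panel of equal or higher level. Lemma 4 then applies.

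*4) Updates:* For member $i$ of the panel of $I$, let $n_i$ be its device. Let $t_i$ and $s_i$ be the slots following its launch cells in $I$ and $I'$. Let $\chi_i=1$ if none of its probes is dropped, and $\chi_i=0$ otherwise. The server computes

$$\mathbf y_I=\mathbf y_{I'}-\frac{\mathbf g_{I'}}\kappa,\qquad\mathbf g_I=\mathbf g_{I'}+\frac1{m_j}\sum_i\chi_i\big[\nabla f_{t_i}^{n_i}(\mathbf y_I)-\nabla f_{s_i}^{n_i}(\mathbf y_{I'})\big].\tag{13}$$

At level $J$, it uses the state of the coarse tracker at the start of $I$. It sets $\mathbf y_I=\bar{\mathbf y}$, and in the formula for $\mathbf g_I$ it replaces $\mathbf g_{I'}$ by $\frac1N\sum_n\mathbf r^n$ and the second gradient by $\mathbf r^{n_i}$.

*5) Decision:* The server plays $\mathbf x_t=\mathbf y_I-\mathbf g_I/\kappa$, where $I$ is the last level-$0$ window completed before slot $t$. Until such a window exists, it plays $\mathbf 0$.

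**Lemma 6.** If $b_0$ and $C_0$ are large enough, then $\mathbb E\{\|\mathbf x_t-\mathbf x_t^\star\|^2\}\le CF$ for all sufficiently large $t$.

*Proof:* See Appendix C.

*Proof of Theorem 2:* If $\epsilon N\le1$, then $P\le2S$, and plain round robin gives both bounds. Otherwise $1/(\epsilon K)\le2S$, so $F\le C(D+BS)$.

For the randomized policy, $B\le C\Lambda^2$. If $P\ge C_0F$, then Lemma 6 and smoothness give regret at most $CF$. If $P<C_0F$, plain round robin gives regret at most $CP\le CF$.

For the deterministic policy, take $B=1$. If $P\ge C_0F$, play $\bar{\mathbf y}$, which has regret at most $C(H+F)$ by (12). Otherwise use plain round robin. ∎

### C. Application to AIMWeL

Table I lists the main cases of Theorems 1 and 2.

**TABLE I:** Minimax regret divided by $\Delta$, up to factors depending on $\kappa$, for $d\ge100N^2$

| Policies | $G=0$ | $G\ge L\Delta N/K$ |
|---|---|---|
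| AoI-optimal | $N/K$ | $N/K$ |
| AoI ratio at most $1+\epsilon$ | $D+S$ | $D+S\ln^2(2+\epsilon N)$ |
| Deterministic, any AoI | $D$ | $N/K$ |
| Randomized, any AoI | $D$ | $D+\ln^2(N)/K$ |

**Corollary 1.** Let $d\ge100N^2$. With equal AoI scaling factors and equal weight limits, the AIMWeL schedule has regret at least $c\Delta N/K$ under every query and aggregation rule, even for identical devices.

*Proof:* Let every computation take $D$ slots. AIMWeL serves the $K$ ready devices with the largest index [1, (34)]. This index increases strictly with the AoI and does not increase with the number of past uploads. By induction from slot $D$, the least recently served devices are ready and have both the largest AoI and the fewest uploads. The schedule is therefore round robin, and (10) applies with $\epsilon=0$. ∎

Identical devices satisfy the gradient dissimilarity condition of [1], so this corollary holds within the loss assumptions of that paper.

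**Remark 2.** (*Weight Limits*) The largest common weight limit that any schedule can meet is $K/N^2$. The policies of Theorem 2 serve every device at rate at least $(1-\epsilon/3)/P$. They therefore meet every common limit up to $(1-\epsilon/3)K/N^2$.

## VI. Conclusions

For equally weighted, smooth, strongly convex losses with bounded local drift and bounded computation times, we determined the high-dimensional minimax regret at every AoI optimality ratio and heterogeneity level. An AoI ratio of two suffices for order-optimal regret. For unrestricted heterogeneity, that regret is of order $\Delta[D+\ln^2(N)/K]$, and both logarithms are necessary. We did not optimize the constants, so the policy is intended to establish the rate rather than for use in small networks. The sharp dependence on $\kappa$, lower bounds in small dimension, unequal weights, and unbounded computation times remain open.

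## Appendix A: Proof of Lemma 2

Condition on the policy's randomness and on the rotations of all other epochs.

***Step 1: The conditional law of $\mathbf U$.*** Process the relevant uploads before slot $t$ in order. The device, start slot, and query of upload $i$ are determined by earlier uploads. First reveal $\mathbf U^\top\mathbf q_i$, which determines $\mathbf v_i$. Then reveal $\mathbf U\mathbf v_i$, which determines the upload.

Let $\mathcal W$ be the span of the vectors $\mathbf U^\top\mathbf q_i$ and $\mathbf v_i$ processed so far. Each step evaluates $\mathbf U$ or $\mathbf U^\top$ at a vector determined by the past. By induction and the invariance of the uniform law, $\mathbf U$ is conditionally uniform among the orthogonal maps with the revealed restriction to $\mathcal W$.

At the end, $\mathbf x_t$ is determined. Composing $\mathbf U$ with the reflection that fixes $\mathcal W$ and negates $\mathcal W^\perp$ preserves its conditional law. It moves $\mathbf U\boldsymbol\theta_t$ by $2\operatorname{dist}(\boldsymbol\theta_t,\mathcal W)$, so at least one of the two positions is at distance $\operatorname{dist}(\boldsymbol\theta_t,\mathcal W)$ or more from $\frac\lambda a\mathbf x_t$. Since $\|\boldsymbol\theta_t\|^2\le M$, the left side in Lemma 2 is at least

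$$\tfrac12\mathbb E\{\operatorname{dist}^2(\boldsymbol\theta_t,\mathcal W)\}.\tag{14}$$

***Step 2: The queries contribute little.*** When $\mathbf U^\top\mathbf q_i$ is revealed, $\mathcal W$ either stays the same or gains a uniformly random direction in $\mathcal W^\perp$. We may generate this direction by projecting a new standard Gaussian vector onto $\mathcal W^\perp$. There are at most $K(M-1)\le N$ relevant uploads. Hence $\mathcal W\subseteq\mathcal V_t+\mathcal G$, where $\mathcal G$ is the column space of a $d\times N$ standard Gaussian matrix $\mathbf A$.

Let $\mathcal E$ be the span of all $\mathbf e_s$ and $\mathbf e_s^n$. Its dimension is at most $2N^2$. Let $\omega=\|\mathbf P_{\mathcal E}\mathbf P_{\mathcal G}\|$, where $\mathbf P$ denotes orthogonal projection. Every $\mathbf x\in\mathcal E$ satisfies $\operatorname{dist}^2(\mathbf x,\mathcal G)\ge(1-\omega^2)\|\mathbf x\|^2$. Applying this to $\boldsymbol\theta_t-\mathbf v$ for all $\mathbf v\in\mathcal V_t$ gives

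$$\operatorname{dist}^2(\boldsymbol\theta_t,\mathcal W)\ge(1-\omega^2)\delta_t^2.$$

An $m\times N$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt N+x$. For $m\ge N$, its least singular value is at least $\sqrt m-\sqrt N-x$. Each bound fails with probability at most $e^{-x^2/2}$ [20]. Take $x=2N$. Except with probability $2e^{-2N^2}$, we have $\|\mathbf P_{\mathcal E}\mathbf A\|\le4.5N$ and $s_{\min}(\mathbf A)\ge7N$, so $\omega^2\le1/2$.

By (6), the quantity (14) is therefore at least $\frac14(\mathbb E\{\delta_t^2\}-2Ne^{-2N^2})\ge\frac18\mathbb E\{\delta_t^2\}$. ∎

## Appendix B: Proof of Lemma 5

***Step 1: Basic estimates.*** The function $\varphi=f_t^n-f_s^n$ satisfies $|\varphi|\le|t-s|$. Smoothness of $f_t^n$ and convexity of $f_s^n$ give

$$\varphi\big(\mathbf x-\nabla\varphi(\mathbf x)/\kappa\big)\le\varphi(\mathbf x)-\|\nabla\varphi(\mathbf x)\|^2/(2\kappa).$$

Thus $\|\nabla\varphi\|^2\le4\kappa|t-s|$, and

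$$\|\nabla f_t^n(\mathbf x)-\nabla f_s^n(\mathbf y)\|\le\kappa\big(\|\mathbf x-\mathbf y\|+2\sqrt{|t-s|}\big).\tag{15}$$

Adding the strong convexity inequalities of $f_t$ and $f_s$ at their minimizers gives

$$\|\mathbf x_t^\star-\mathbf x_s^\star\|^2\le2|t-s|.\tag{16}$$

A gradient step of size $1/\kappa$ on $f_t^n$ or $f_t$ is a contraction with factor $\rho\triangleq1-1/\kappa$. Hence, for all $\mathbf y$ and $\mathbf g$,

$$\|\mathbf y-\mathbf g/\kappa-\mathbf x_t^\star\|\le\rho\|\mathbf y-\mathbf x_t^\star\|+\|\mathbf g-\nabla f_t(\mathbf y)\|.\tag{17}$$

***Step 2: The case $H=P$.*** Group the regular cells into consecutive *passes* of $N$ cells, each lasting $O(P)$ slots. Every device receives the query $\mathbf y^{(p)}$ after its regular cell in pass $p$. Its answer is stored at its next service, so all answers are available by the end of pass $p+1$. The server then sets $\mathbf y^{(p+2)}=\mathbf y^{(p)}-\mathbf g/\kappa$, where $\mathbf g$ is their average and $\mathbf y^{(1)}=\mathbf y^{(2)}=\mathbf 0$.

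Let $\xi_p$ be the distance from $\mathbf y^{(p)}$ to the minimizer at the start of pass $p$. By (15)-(17), $\xi_{p+2}\le\rho\xi_p+C\sqrt P$. So $\xi_p\le C\sqrt P$ for large $p$.

At the end of pass $p+1$, the tracker sets $\bar{\mathbf y}=\mathbf y^{(p)}$ and takes the corresponding answers as $\mathbf r^n$. Then (12) follows from (15) and (16). The same argument applies when all cells are regular, for any $G$. Playing $\bar{\mathbf y}$ then gives the claim for plain round robin.

***Step 3: The case $H<P$.*** Here $G=\kappa H$. Set $\mathbf r^n=\mathbf 0$. In each frame, probe the first unblocked device at $\bar{\mathbf y}$, and take a gradient step of size $1/\kappa$ with its answer.

By contraction and Assumption 3, this changes the distance to the minimizer of the probed slot from $\xi$ to at most $\rho\xi+\sqrt G/\kappa$. Between probes, the minimizer moves by at most $C\sqrt F$. The distance is thus eventually at most $C\sqrt{H+F}$. Now (12) follows from (16) and $\|\nabla f_t^n(\bar{\mathbf y})\|\le\sqrt G+\kappa\|\bar{\mathbf y}-\mathbf x_t^\star\|$. ∎

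## Appendix C: Proof of Lemma 6

Fix a late slot $t$. Let $I_0$ be the window that defines $\mathbf x_t$, and let $I_1,\dots,I_J$ be its ancestors. Write $\mathbf y_j,\mathbf g_j$ for their quantities in (13), and put $\mathbf y_{-1}=\mathbf x_t$ and $\ell_j=w_jF$. Let $\|\cdot\|_2$ denote the root mean square norm. The constants $C$ below do not depend on $b_0$ or $C_0$.

Window $I_{j-1}$ ends at most $w_j$ frames after $I_j$ ends. Since $\sum_{i\le j}w_i\le2Rw_j$, all probes in $I_j$ start within $C\ell_j$ slots of $t$. We also have

$$\sum_j\frac1{w_j}\le2R,\qquad\sum_j\sqrt{\ell_j}\le C\sqrt{\ell_J},\qquad\max\{H,F\}\le\ell_J\le2P.\tag{18}$$

Let $\boldsymbol\phi_j$ be the average of $\nabla f_s(\mathbf y_j)$ over launch cells $2,\dots,B$ of all frames of $I_j$, where $s$ is the slot following the cell. Define

$$\sigma\triangleq\max_{0\le j\le J}\|\mathbf g_j-\boldsymbol\phi_j\|_2,\qquad\xi_j\triangleq\|\mathbf y_j-\mathbf x_t^\star\|_2.$$

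These are finite, because the random choices involved take finitely many values.

***Step 1: Bound on the query points.*** By (12), $\xi_J\le C\sqrt{\ell_J}$. By (15) and (17),

$$\xi_{j-1}\le\rho\xi_j+C\sqrt{\ell_j}+\sigma.$$

We have $\ell_{j+i}\le2^{1+i/R}\ell_j$ and $\rho\,2^{1/(2R)}<1$. Unrolling the recursion gives

$$\xi_j\le C(\sqrt{\ell_j}+\sigma)\quad(0\le j\le J),\qquad\xi_{-1}\le C(\sqrt F+\sigma).\tag{19}$$

Let $\mathbf Z_{j,i}$ be the bracket in (13) for member $i$ of the panel of $I_j$. It is defined whether or not the probes are dropped. For $j<J$, (15) shows that for every possible device,

$$\|\mathbf Z_{j,i}\|\le\zeta_j\triangleq\kappa\|\mathbf y_j-\mathbf y_{j+1}\|+C\sqrt{\ell_j}.$$

By (12), the same holds for $j=J$ with $\zeta_J\triangleq C\sqrt{\ell_J}$. Hence

$$\|\zeta_j\|_2\le C(\sqrt{\ell_j}+\sigma).\tag{20}$$

***Step 2: Decomposition of the error.*** Let $\mathcal A_j$ be generated by all cell assignments and all panels of levels above $j$. Whether a probe is dropped does not depend on lower levels. So $\mathbf y_j,\dots,\mathbf y_J$ and $\zeta_j$ are $\mathcal A_j$-measurable. Define

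$$\mathbf X_j=\frac1{m_j}\sum_i\big(\mathbf Z_{j,i}-\mathbb E\{\mathbf Z_{j,i}|\mathcal A_j\}\big),\qquad\mathbf O_j=\frac1{m_j}\sum_i(1-\chi_i)\mathbf Z_{j,i}.$$

Let $\boldsymbol\phi_j+\mathbf Y_j$ be the average of the *global* gradient $\nabla f_s(\mathbf y_j)$ over the start slots $s$ assigned in $I_j$ to the panel of $I_j$. For $j\ge1$, define $\mathbf Y_j'$ in the same way from the start slots assigned in $I_j$ to the panel of $I_{j-1}$.

Given $\mathcal A_j$, the members of the panel of $I_j$ are independent and uniform, so their local gradients average to global gradients. Thus (13) telescopes to

$$\mathbf g_j-\boldsymbol\phi_j=\sum_{k=j}^J(\mathbf X_k-\mathbf O_k+\mathbf Y_k)-\sum_{k=j+1}^J\mathbf Y_k'.\tag{21}$$

***Step 3: Device sampling.*** We have $\mathbb E\{\mathbf X_j|\mathcal A_j\}=\mathbf 0$, and $\mathbf X_k$ is $\mathcal A_j$-measurable for $k>j$. The $\mathbf X_k$ are therefore orthogonal. Conditional independence within each panel gives

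$$\Big\|\sum_{k\ge j}\mathbf X_k\Big\|_2^2\le\sum_k\frac{\|\zeta_k\|_2^2}{bw_k}.\tag{22}$$

***Step 4: Dropped probes.*** Given $\mathcal A_k$, each probe of a level-$k$ panel is dropped with probability at most $(3Q+B)/N\le4F/P$. Each member has at most two probes. By Jensen's inequality,

$$\|\mathbf O_k\|_2\le\sqrt{8F/P}\,\|\zeta_k\|_2.\tag{23}$$

***Step 5: Time sampling.*** Condition on all panels and on the cell assignments of all frames before $I_j$. This determines $\mathbf y_j$, and also $\mathbf Y_k$ and $\mathbf Y_k'$ for $k>j$.

Each panel is divided equally among the frames, and each probe receives a uniformly random cell among $2,\dots,B$. So $\mathbf Y_j$ is an average of $w_j$ conditionally independent terms with mean zero, one per frame. By (15), each term has norm at most $C\sqrt F$. The same holds for $\mathbf Y_j'$. Each of the two sequences is therefore orthogonal, and

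$$\Big\|\sum_{k\ge j}\mathbf Y_k\Big\|_2^2+\Big\|\sum_{k>j}\mathbf Y_k'\Big\|_2^2\le\sum_k\frac{CF}{w_k}\le CF.\tag{24}$$

***Step 6: Bound on $\sigma$.*** Substituting (20) and (22)-(24) into (21), we get

$$\sigma\le C\sqrt F+C\Big(\sum_k\frac{\ell_k+\sigma^2}{bw_k}\Big)^{1/2}+C\sqrt{\frac FP}\sum_k(\sqrt{\ell_k}+\sigma).$$

Here $\sum_k\ell_k/(bw_k)=(J+1)F/b\le2RF$. By (18), $J+1\le R\log_2(4P/F)$. Applying (18) to the remaining sums gives

$$\sigma\le C\sqrt F+C\Big[\frac1{\sqrt{b_0}}+\sqrt{\frac FP}\log_2\frac{4P}F\Big]\sigma.$$

Since $P/F\ge C_0$, we can choose $b_0$ and $C_0$, depending only on $\kappa$, so that the coefficient of $\sigma$ on the right is at most $1/2$. Then $\sigma\le C\sqrt F$, and (19) gives $\xi_{-1}\le C\sqrt F$. ∎
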